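\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered, ruled]{algorithm2e}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\given}{\,|\,}
\newcommand{\col}{{:}}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dir}{\mathcal E}
\newcommand{\R}{\mathcal R}
\renewcommand{\S}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\Ksp}{K^{\mathrm{sp}}_N}
\newcommand{\Khar}{K^{\mathrm{har}}_N}
\newcommand{\Kwin}{K^{\mathrm{win}}_N}

\title{Near-optimal selection rules for Markov chain Monte Carlo with sequential proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Atchad\'e showed that testing a sequence of proposals against one random threshold gives a reversible Markov chain that is at least as efficient as Metropolis-Hastings.
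We replace Metropolis-Hastings in this comparison by the class of all reversible kernels that choose the next state, by any mechanism, among $n$ sequential proposals from a symmetric kernel.
We construct a sequential-proposal algorithm that makes at most $2n$ proposals and whose Dirichlet form is within a factor $O(\log n)$ of that of every kernel in the class, for every target and every test function.
For the threshold algorithm, we show that the worst-case factor has order exactly $n$.
The logarithm cannot be avoided by a rule that decides on each proposal when it is drawn and knows the target only through the density ratios observed so far.
If the decision may be postponed, the factor drops to an absolute constant, and it is attained by the classical selection from a randomly placed window.
This extends Peskun's optimality theorem, up to a constant, to sequential proposals.
We also give versions for asymmetric proposals and for deterministic proposals such as those of Hamiltonian Monte Carlo.
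\end{abstract}

\section{Introduction}
Many Markov chain Monte Carlo (MCMC) algorithms generate several candidates in an iteration and then select one of them.
This paper asks how to make the selection when each candidate is drawn from the one before it.
The target is a distribution on a measurable space $(\mathbb X,\mathcal X)$ whose density relative to a $\sigma$-finite measure $dx$ is
\[
\bar\pi(x)=\frac{\pi(x)}{Z},
\]
where $\pi$ can be evaluated and $Z$ is unknown.
From the current state $Y_0$, proposals $Y_1,Y_2,\dots$ are generated as a Markov chain with kernel $Q$.

With one proposal the question is settled.
Among the acceptance rules that give a reversible chain, the Metropolis-Hastings (MH) rule \citep{metropolis1953,hastings1970} minimizes every asymptotic variance \citep{peskun1973,tierney1998}.

For a sequence of proposals, \citet{park2019} introduced the following scheme.
A uniform variable $\Lambda$ is drawn once per iteration, $Y_k$ is called acceptable if its MH ratio relative to $Y_0$ exceeds $\Lambda$, and the chain moves to the $L$-th acceptable proposal if that occurs among the first $N$.
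They proved that the chain is reversible.
For $L=1$ it has the same law as the delayed rejection chain \citep{tierney1999,mira2001} and dominates MH off the diagonal, so its asymptotic variances are no larger than those of MH.
For Hamiltonian Monte Carlo (HMC) the scheme goes back to \citet{sohl2014} and \citet{campos2015}, and \citet{andrieu2021} extended Peskun's ordering to a class of nonreversible chains that covers this case.

Other methods generate a whole path before they select.
\citet{neal1994} placed the current state at a random position in a window of a trajectory and selected states in proportion to their densities.
Related constructions include those of \citet{qin2001} and \citet{calderhead2014}, and multinomial HMC \citep{betancourt2017}.
\citet{andrieu2020} give a general treatment of the validity of both families.

Much less is known about which rule is best.
With several proposals no rule is uniformly optimal \citep{tjelmeland2004}, and the absence of a counterpart to Peskun's theorem has been noted again by \citet{glattholtz2026}.
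Particular rules have been compared, for example by \citet{gruffaz2026} for the No-U-Turn sampler.
The closest result that we know is due to \citet[Theorem~1]{pozza2024}.
They show that a reversible kernel that selects among $n$ proposals, with any joint law, is bounded off the diagonal by $n$ times the MH kernel whose proposal is the average of the $n$ marginal proposal kernels.
Thus one kernel is within a factor $n$ of all the others.

We show that for sequential proposals the factor $n$ can be reduced to $\log n$, and even to a constant.
Efficiency is measured by the Dirichlet form
\[
\Dir(f,P):=\frac12\int\{f(y)-f(x)\}^2\,P(x,dy)\,\bar\pi(x)\,dx,\qquad f\in L^2(\bar\pi).
\]
For a reversible kernel $P$, the spectral gap is $\mathrm{Gap}(P)=\inf_f\Dir(f,P)/\mathrm{Var}_{\bar\pi}(f)$.
By the spectral theorem, the asymptotic variance $v(f,P)$ of the ergodic average of $f$ satisfies
\begin{equation}\label{eq:variational}
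v(f,P)+\mathrm{Var}_{\bar\pi}(f)=2\sup_{g\in L^2(\bar\pi)}\{2\,\mathrm{Cov}_{\bar\pi}(f,g)-\Dir(g,P)\}.
\end{equation}
We say that a reversible kernel $K$ is \emph{within a factor $C$} of $P$ if $\Dir(f,P)\le C\,\Dir(f,K)$ for all $f$.
The standard consequences, the second of which follows by rescaling $g$ in \eqref{eq:variational}, are
\begin{equation}\label{eq:consequences}
\mathrm{Gap}(K)\ge \frac{\mathrm{Gap}(P)}{C},\qquad v(f,K)\le C\,v(f,P)+(C-1)\mathrm{Var}_{\bar\pi}(f).
\end{equation}

Suppose that $Q$ is symmetric, and let $P$ range over all reversible kernels that select among $Y_0,\dots,Y_n$.
Such a kernel may use complete knowledge of the target and may be designed for one particular $f$.
Our results determine the worst-case factor for three algorithms, each allowed $2n$ proposals.
\begin{center}
\begin{tabular}{lcl}
\hline
Algorithm & Factor & This order is best possible among\\
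\hline
\citet{park2019}, $L=1$ & $\Theta(n)$ & threshold rules, for all $N$ and $L$\\
Harmonic rule (Algorithm~\ref{alg:har}) & $\Theta(\log n)$ & stopping rules not tailored to $\pi$\\
Window rule (Section~\ref{sec:window}) & $\Theta(1)$ & all rules\\
\hline
\end{tabular}
\end{center}
No assumption is made on the target or the dimension.
To our knowledge the harmonic rule and all three estimates are new.
The window rule itself is not.

Section~\ref{sec:alg} describes the algorithms and establishes reversibility.
Section~\ref{sec:comparison} states the main result, Proposition~\ref{prop:main}, and the matching lower bounds.
Section~\ref{sec:connection} discusses the relation to MH and to multiple-try methods, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in Appendices~\ref{app:balance}--\ref{app:lower}.

\section{Harmonic sequential-proposal algorithms}\label{sec:alg}
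We write $i\col j$ for the index set $\{i,\dots,j\}$, which is empty if $j<i$.
For sequences, $y_{i:j}=(y_i,\dots,y_j)$ when $i\le j$, and $y_{k:0}$ is $y_{0:k}$ in reverse order.

\subsection{Harmonic sequential-proposal Metropolis algorithm}
We begin with a kernel $Q$ that has a symmetric density $q$.
Fix the maximum number $N$ of proposals, and put
\[
\kappa_N:=1+\log(1+10N),\qquad c_k:=\frac{\pi(Y_k)}{\pi(Y_0)},\qquad s_k:=c_1+\dots+c_{k-1}.
\]
The $k$-th proposal receives the score
\begin{equation}\label{eq:score}
a_k:=\frac{c_k}{1+s_k+c_k}\;\1\big[s_k\le 10N\min(1,c_k)\big].
\end{equation}
The algorithm draws one uniform variable $\Lambda$ and takes the first proposal at which the accumulated score exceeds $\kappa_N\Lambda$.
The first score is the acceptance probability of \citet{barker1965}.
For a flat target $a_k=1/(k+1)$, which explains the name.
As in the algorithm of \citet{park2019}, no rejected proposal is stored and no auxiliary path is simulated.

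\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Proposal limit $N$; symmetric density $q$; run length $M$; state $X^{(0)}$ with $\pi(X^{(0)})>0$}
\Output{$X^{(1)},\dots,X^{(M)}$}
\For{$i\gets 0\col (M-1)$}{
  Draw $\Lambda\sim\mathrm{unif}(0,1)$\\
  Set $Y_0\gets X^{(i)}$, $X^{(i+1)}\gets X^{(i)}$, $s\gets0$, $A\gets0$\\
  \For{$k\gets 1\col N$}{
    Draw $Y_k\sim q(\cdot\given Y_{k-1})$ and set $c\gets\pi(Y_k)/\pi(Y_0)$\\
    \lIf{$s\le 10N\min(1,c)$}{$A\gets A+c/(1+s+c)$}
    \lIf{$\kappa_N\Lambda<A$}{set $X^{(i+1)}\gets Y_k$ and \texttt{break}}
    Set $s\gets s+c$
  }
}
\caption{A harmonic sequential-proposal Metropolis algorithm}
\label{alg:har}
\end{algorithm}

\begin{prop}\label{prop:har}
The transition kernel $\Khar$ of Algorithm~\ref{alg:har} is reversible with respect to $\bar\pi$.
\end{prop}
\begin{proof}
Let $k^*$ be the largest $k\le N$ with $s_k\le10N$.
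Then $a_k=0$ for $k>k^*$, and $a_{k^*}\le1$.
For every $k$ we have $a_k\le(s_{k+1}-s_k)/(1+s_{k+1})\le\log\{(1+s_{k+1})/(1+s_k)\}$.
Hence
\begin{equation}\label{eq:total}
\sum_{k=1}^Na_k\le 1+\log(1+s_{k^*})\le\kappa_N.
\end{equation}
Given the proposals, $Y_k$ is therefore taken with probability exactly $a_k/\kappa_N$.
In stationarity, the density of following the path $y_{0:k}$ and taking $y_k$ is
\[
\frac{\pi(y_0)\pi(y_k)}{Z\kappa_N\sum_{j=0}^k\pi(y_j)}\;
\1\Big[\sum_{j=1}^{k-1}\pi(y_j)\le10N\min\{\pi(y_0),\pi(y_k)\}\Big]\prod_{j=1}^kq(y_j\given y_{j-1}).
\]
Each of the three factors is unchanged when the path is reversed.
Integrating out the interior points and summing over $k$ gives a measure that is symmetric in the current and the next state.
The remaining mass lies on the diagonal.
\end{proof}

\subsection{Algorithm generalizations}\label{sec:general}
Algorithm~\ref{alg:har} uses the target only through the ratios $c_k$.
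It can therefore be run in any of the following settings, and we keep the notation $\Khar$ in each of them.
\begin{itemize}
\item[(R)] \emph{Reversible proposals.}
The measure $dx\,Q(x,dy)$ is symmetric, and $c_k=\pi(Y_k)/\pi(Y_0)$.
This includes symmetric densities.
With a suitable reference measure, it also includes independent proposals and preconditioned Crank-Nicolson proposals.
\item[(A)] \emph{Asymmetric proposals.}
The kernel $Q$ has an arbitrary density $q$, and
\[
c_k=\frac{\pi(Y_k)\prod_{j=1}^kq(Y_{j-1}\given Y_j)}{\pi(Y_0)\prod_{j=1}^kq(Y_j\given Y_{j-1})}.
\]
\item[(D)] \emph{Deterministic proposals.}
Position-velocity pairs $z=(x,v)$ have density $\Pi(z)=\bar\pi(x)\psi(v;x)$.
We are given diffeomorphisms $\S$ and $\T$ such that $\T$ leaves the position unchanged, $\T$ preserves the distribution $\Pi$, and $\T$ and $\T\circ\S$ are involutions.
On a countable space they are bijections, and all Jacobians are read as one.
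In each iteration a velocity is drawn from $\psi(\cdot\,;Y_0)$ to form a pair $\zeta_0$.
The proposal $Y_k$ is the position of $\zeta_k:=\S^k\zeta_0$, and
\[
c_k=\frac{\Pi(\zeta_k)}{\Pi(\zeta_0)}\,\big|\det D\S^k(\zeta_0)\big|.
\]
In HMC, $\S$ is a leapfrog map and $\T(x,v)=(x,-v)$.
\end{itemize}
In all three settings $c_0=1$.

A \emph{stopping rule} with at most $n$ proposals is a family of measurable functions $w_k(y_{0:k};p_{0:k})\ge0$, $k\in1\col n$, of a path and of nonnegative weights, which are homogeneous of degree one in the weights and satisfy
\begin{equation}\label{eq:capacity}
\sum_{k=1}^nw_k(y_{0:k};p_{0:k})\le p_0.
\end{equation}
The rule takes $Y_k$ with probability $w_k(Y_{0:k};c_{0:k})$ and otherwise stays at $Y_0$.
Any randomized procedure that must take or discard each proposal before drawing the next has this form.
We call the rule \emph{balanced} if
\begin{equation}\label{eq:balanced}
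w_k(y_{0:k};p_{0:k})=w_k(y_{k:0};p_{k:0}),\qquad k\in1\col n.
\end{equation}
This is the pathwise detailed balance condition that underlies delayed rejection \citep{tierney1999}.

The rule of \citet{park2019} is balanced.
Its $w_k$ is the length of the set of $u\in(0,\min(p_0,p_k))$ that are exceeded by exactly $L-1$ of $p_1,\dots,p_{k-1}$.
We write $\Ksp$ for its kernel when $L=1$ and at most $N$ proposals are made.
The harmonic rule is also balanced, since it has
\begin{equation}\label{eq:harweights}
w_k=\frac1{\kappa_N}\,\frac{p_0p_k}{p_0+\dots+p_k}\,\1\big[p_1+\dots+p_{k-1}\le10N\min(p_0,p_k)\big],
\end{equation}
with $0/0=0$, and \eqref{eq:capacity} is \eqref{eq:total}.
The following statement thus covers both algorithms.
Its proof, in Appendix~\ref{app:balance}, is the usual path reversal argument.

\begin{prop}\label{prop:balance}
In each of the settings (R), (A) and (D), a balanced stopping rule defines a kernel that is reversible with respect to $\bar\pi$.
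In setting (D), suppose further that the $w_k$ depend only on the weights.
Then $\Pi$ is invariant under the update that moves to $\zeta_k$ when the $k$-th proposal is taken, and to $\T\zeta_0$ when none is.
\end{prop}

The second assertion allows partial refreshment of the velocity.
The comparisons below concern full refreshment.

\subsection{Selection from a random window}\label{sec:window}
We extend $(Y_k,c_k)$ to negative $k$.
In settings (R) and (A), let $Y_{-1},Y_{-2},\dots$ be a second sequence of proposals from $Y_0$, conditionally independent of the first, and let $c_{-1},c_{-2},\dots$ be its ratios.
In setting (D), use negative powers of $\S$.

The \emph{window rule} draws $I$ uniformly from $0\col N$, generates $Y_{-I},\dots,Y_{N-I}$, and moves to $Y_k$ with probability $c_k/(c_{-I}+\dots+c_{N-I})$.
It makes $N$ proposals in total, and we denote its kernel by $\Kwin$.
This is the known construction mentioned in the introduction \citep{neal1994,betancourt2017,andrieu2020}.
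It is reversible (see Appendix~\ref{app:balance}), but it is not a stopping rule.

\section{Comparison with all reversible selection rules}\label{sec:comparison}
\subsection{Reversible proposal kernels}
Let $\R_n$ be the class of $\bar\pi$-reversible kernels that can be simulated by drawing $Y_1,\dots,Y_n$ and moving to $Y_\tau$ for some random index $\tau\in0\col n$.
There is no restriction on how $\tau$ is chosen.
It may depend on all $n$ proposals, on further simulation, and on global properties of $\pi$ and $Q$.
Detailed balance is required only of the resulting kernel, and need not hold path by path.

\begin{prop}\label{prop:main}
Assume setting (R).
Let $1\le n\le N$ and $\gamma:=(N+1)/(N+1-n)$.
For every $P\in\R_n$ and every $f\in L^2(\bar\pi)$,
\begin{align}
\Dir(f,P)&\le 110\,\gamma\;\Dir(f,\Kwin),\label{eq:mainwin}\\
\Dir(f,P)&\le 550\,\gamma\,\kappa_N\;\Dir(f,\Khar),\label{eq:mainhar}\\
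\Dir(f,P)&\le 15\,n\;\Dir(f,\Ksp).\label{eq:mainsp}
\end{align}
\end{prop}

If $N\ge2n$ then $\gamma<2$, and if $N\ge(1+\epsilon)n$ then $\gamma\le1+1/\epsilon$.
Each inequality transfers to spectral gaps and asymptotic variances through \eqref{eq:consequences}.
The three inequalities are proved in Appendices~\ref{app:window}, \ref{app:harmonic} and~\ref{app:threshold} respectively.

The second sequence of proposals gives the window rule no essential advantage.
If the chain is made to stay in place whenever a negative index is selected, then by symmetry its kernel is the average of $\Kwin$ and the identity.
That kernel belongs to $\R_N$ and is within a factor $220\gamma$ of every member of $\R_n$.

The difficulty in \eqref{eq:mainwin} is that $P$ may move from $x$ to $y$ along one kind of path and return along another, so it cannot be compared with $\Kwin$ on a single path.
We attach to each state the median total weight of a run of proposals started there.
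By reversibility, it suffices to count the moves of $P$ toward a state with a larger median.
With probability bounded below, such a move extends to a window in which the stretch after the destination outweighs the stretch before the origin.
Hardy's inequality then controls all these moves at once.

\subsection{Asymmetric and deterministic proposal kernels}
In settings (A) and (D) we compare with balanced stopping rules, for which the constants are smaller.

\begin{prop}\label{prop:general}
Assume any of the settings (R), (A) and (D), and let $n$, $N$ and $\gamma$ be as above.
If $P$ is the kernel of a balanced stopping rule with at most $n$ proposals, then for every $f\in L^2(\bar\pi)$,
\[
\Dir(f,P)\le2\gamma\,\Dir(f,\Kwin)\qquad\text{and}\qquad\Dir(f,\Kwin)\le5\kappa_N\,\Dir(f,\Khar).
\]
\end{prop}

The proof is in Appendix~\ref{app:harmonic}.
For example, fix a leapfrog map.
Harmonic HMC with $N=2n$ is within a factor $20\kappa_N$ of standard HMC with every number of steps up to $n$.
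It is within the same factor of sequential-proposal HMC with every $L$ and at most $n$ proposals.

Some restriction on $P$ is needed in setting (A).
Take the uniform target on the integers modulo $3$, with $Q(x,\{x+1\})=1$.
Then $c_k=0$ for all $k\ne0$, so neither the window rule nor any balanced stopping rule moves.
Yet choosing $Y_1$ or $Y_2$ with equal probability is reversible.

\subsection{Lower bounds}
Call an algorithm in setting (R) a \emph{threshold rule} if it draws $\Lambda\sim\mathrm{unif}(0,1)$ independently of $Y_0$ and moves only to points $y$ with $\pi(y)>\Lambda\pi(Y_0)$.
The algorithm of \citet{park2019} is a threshold rule for every distribution of $(N,L)$.
The next result shows that no tuning removes the factor $n$ in \eqref{eq:mainsp}.

\begin{prop}\label{prop:lowerthreshold}
For each $n$ there are a target, a symmetric proposal density, a kernel $P\in\R_n$ and a function $f$ such that $\Dir(f,P)=v(f,P)=1/4$, while every reversible threshold rule $K$, with any number of proposals, has
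\[
\Dir(f,K)\le\frac1{2n},\qquad v(f,K)\ge\frac{n-1}4.
\]
\end{prop}
\begin{proof}
Let $\mathbb X=[0,1]$, $q\equiv1$ and $B=[0,1/(n+1)]$.
Let $\pi=n$ on $B$ and $\pi=1$ elsewhere, so that $B$ has target probability $1/2$.
Take $f=\1_B$.
From either side of the partition $\{B,B^c\}$, one of the $n$ proposals falls on the other side with a probability $\beta\ge1-\{n/(n+1)\}^n\ge1/2$ that depends only on the starting side.
Let $P$ take the first such proposal with probability $1/(2\beta)$.
Then $P$ stays in place with probability $1/2$, and otherwise moves to a uniform point of the other side.
It is reversible, and the values of $f$ along its chain are independent fair bits.

A threshold rule can leave $B$ only if $\Lambda<1/n$.
Since $\Dir(f,K)$ is the stationary probability of a move from $B$ to $B^c$, it is at most $1/(2n)$.
Taking $g=nf/2$ in \eqref{eq:variational} gives $v(f,K)+1/4\ge n/4$.
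\end{proof}

For this target, \eqref{eq:consequences} and \eqref{eq:mainhar} give $v(f,\Khar)=O(\log n)$ when $N=2n$.
The comparison kernel of \citet{pozza2024} is here the ordinary Metropolis kernel, which is a threshold rule.
Their factor $n$ is therefore of the right order for their kernel, even with sequential proposals.

The logarithm in \eqref{eq:mainhar} is also necessary, as we prove in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lowerstop}
Let $1\le n\le N$, let $\mathbb X=\{0,1\}^d$, and let $Q$ flip one uniformly chosen coordinate.
Consider a stopping rule with at most $N$ proposals, balanced or not, whose functions $w_k$ do not depend on the target and which leaves every target invariant.
Suppose that, for every target that is uniform on a subcube, its kernel $K$ satisfies $\Dir(f,P)\le C\,\Dir(f,K)$ for all $P\in\R_n$ and all $f$.
Then
\[
C\ge\frac{1-N^2/d}{1+N^3/d}\,\sum_{k=1}^n\frac1k.
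\]
In particular, $C>\log(n+1)$ when $d$ is large enough.
\end{prop}

\section{Connection to other MCMC methods}\label{sec:connection}
\subsection{Metropolis-Hastings}
Unlike $\Ksp$, the kernels $\Khar$ and $\Kwin$ need not dominate MH off the diagonal.
That property is incompatible with any factor smaller than $n$.
To see this, take the uniform target on a cycle and let $Q$ be simple random walk.
The MH kernel is $Q$, which never stays in place, so the only kernel that dominates it is $Q$ itself.
On the other hand $Q^n\in\R_n$.
For an eigenfunction with the second largest eigenvalue $t$, the ratio $\Dir(f,Q^n)/\Dir(f,Q)=(1-t^n)/(1-t)$ tends to $n$ as the cycle grows.

The two guarantees can be combined approximately.
For $0<\delta<1$, the mixture $(1-\delta)\Ksp+\delta\Khar$ dominates $1-\delta$ times the MH kernel off the diagonal, and it satisfies \eqref{eq:mainhar} with the constant divided by $\delta$.

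\subsection{Multiple-try methods}
Multiple-try methods \citep{liu2000} draw their proposals independently given the current state.
Inequalities like \eqref{eq:mainwin} and \eqref{eq:mainhar} are false for such proposals.
Take the uniform target on $\{0,1\}^n$, and let each proposal flip one uniformly chosen coordinate of the current state.
Any selection kernel $K$, with any number of proposals, changes at most one coordinate.
Hence some coordinate function $f$ has $\Dir(f,K)\le1/(2n)$.
The reversible kernel $P$ that flips this coordinate whenever one of $n$ proposals does so has $\Dir(f,P)\ge(1-e^{-1})/2$.
Thus the sequential structure is essential to Proposition~\ref{prop:main}.

\subsection{Deterministic sequential proposals on a bimodal target}
Our bounds compare efficiency per iteration, but the gain can survive when every proposal is charged.
In setting (D), let $x$ range over the integers modulo $3n+1$, let $v$ be uniform on $\{-1,1\}$, and let $\S(x,v)=(x+v,v)$ and $\T(x,v)=(x,-v)$.
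Let $\pi(0)=n$, let $\pi=1$ on $(n+1)\col 2n$, and let $\pi=0$ elsewhere.
The two modes have equal probability.

Run the algorithm of \citet{park2019} with any distribution of $(N,L)$, and let $\beta$ be the probability that $N>n$.
From $0$, it leaves with probability at most $\beta/n$ and makes at least $\beta n$ proposals on average.
In stationarity it therefore makes at most $1/n^2$ departures from $0$ per proposal.
The harmonic rule with $N=2n$ leaves $0$ with probability $\kappa_N^{-1}\sum_{j=1}^n(n+j)^{-1}\ge1/(2\kappa_N)$.
It makes at least $1/(8n\kappa_N)$ departures per proposal, which is more by a factor of order at least $n/\log n$.

\section{Conclusion}\label{sec:conclusion}
For sequential proposals from a reversible kernel, one selection rule is nearly optimal for all targets and all functions simultaneously.
Relative to the best reversible selection from half as many proposals, the window rule loses at most a constant factor.
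Deciding on each proposal as it arrives costs a logarithmic factor, and using a common threshold costs a linear factor.
These are worst-case statements, and the constants have not been optimized.
They do not imply that the harmonic rule is the fastest on a given problem.
We have not treated proposal kernels that depend on the whole past, or trajectory lengths chosen by a U-turn criterion.

\appendix
\section{Proof of detailed balance (Proposition~\ref{prop:balance})}\label{app:balance}
In the appendices, $\P$ and $\E$ refer to a start $Y_0\sim\bar\pi$, and $\P_x$ to a start at $x$.
Dirichlet forms are continuous on $L^2(\bar\pi)$, so we may assume that $f$ is bounded.

We define a measure $\lambda$ on paths $y_{0:N}$, together with weights $p_{0:N}$, as follows.
\begin{itemize}
\item[(R)] $\lambda=dy_0\prod_{j=1}^NQ(y_{j-1},dy_j)$ and $p_k=\bar\pi(y_k)$.
\item[(A)] $\lambda=dy_0\cdots dy_N$ and $p_k=\bar\pi(y_k)\prod_{j=1}^kq(y_{j-1}\given y_j)\prod_{j=k+1}^Nq(y_j\given y_{j-1})$.
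\item[(D)] $\lambda=dz$, the point $y_k$ is the position of $\S^kz$, and $p_k=\Pi(\S^kz)\,|\det D\S^k(z)|$.
\end{itemize}
The weights in (A) and (D) are those used in the proofs of \citet{park2019}.

\begin{lemma}\label{lem:root}
\emph{(i)} For each $i\in0\col N$, the law of $(y_{i+k},p_{i+k}/p_i)_{-i\le k\le N-i}$ under $p_i\,d\lambda$ is the law of $(Y_k,c_k)_{-i\le k\le N-i}$ under $\P$.

\emph{(ii)} Under $\P$, the sequences $(Y_{-k},c_{-k})_{k\in\mathbb Z}$ and $(Y_k,c_k)_{k\in\mathbb Z}$ have the same law.
\end{lemma}
\begin{proof}
In settings (R) and (A), $p_i\,d\lambda$ is the law of a point $y_i\sim\bar\pi$ and two conditionally independent sequences of proposals started from it.
In (A) this is read off from the formula, and in (R) it follows by applying the symmetry of $dx\,Q(x,dy)$ to the first $i$ steps.
Cancelling common factors in $p_{i+k}/p_i$ gives $c_k$.
This proves (i), and (ii) holds by construction.

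In setting (D), a change of variables shows that $\S^iz\sim\Pi$ under $p_i\,d\lambda$, and the chain rule gives (i).
For (ii), note that $\S^{-k}=\T\S^k\T$, and that $\Pi(\T z)|\det D\T(z)|=\Pi(z)$ almost everywhere.
By the chain rule, the sequence $(\T\zeta_{-k},c_{-k})_k$ started from $\zeta_0$ is almost surely the sequence $(\zeta_k,c_k)_k$ started from $\T\zeta_0$.
Since $\T\zeta_0\sim\Pi$ and $\T$ preserves positions, (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Take $N\ge n$.
For $0\le i<j\le N$, write $w_{ij}:=w_{j-i}(y_{i:j};p_{i:j})$, with $w_{ij}=0$ if $j-i>n$.
By \eqref{eq:capacity} and \eqref{eq:balanced},
\begin{equation}\label{eq:twosided}
\sum_{j:\,j>i}w_{ij}\le p_i,\qquad\sum_{i:\,i<j}w_{ij}\le p_j.
\end{equation}
In particular, $w_{ij}=0$ if $p_ip_j=0$.
Let $\phi\ge0$ be measurable and let $k=j-i\le n$.
Using homogeneity and Lemma~\ref{lem:root}(i), once at $i$ and once at $j$, we obtain
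\begin{equation}\label{eq:flow}
\begin{split}
\E[w_k(Y_{0:k};c_{0:k})\,\phi(Y_0,Y_k)]&=\int w_{ij}\,\phi(y_i,y_j)\,d\lambda\\
&=\E[w_k(Y_{-k:0};c_{-k:0})\,\phi(Y_{-k},Y_0)].
\end{split}
\end{equation}
By Lemma~\ref{lem:root}(ii) and \eqref{eq:balanced}, the last expression equals $\E[w_k(Y_{0:k};c_{0:k})\,\phi(Y_k,Y_0)]$.
Summing over $k$ proves reversibility.

In setting (D), the proof of Lemma~\ref{lem:root} also tracks the full pairs $\zeta_k$, so the same computation gives $\E[w_k\,\phi(\zeta_0,\zeta_k)]=\E[w_k\,\phi(\T\zeta_k,\T\zeta_0)]$.
Let $\zeta'$ be the updated pair.
When no proposal is taken, $(\zeta_0,\zeta')=(\T\zeta',\T\zeta_0)$.
Hence $(\zeta_0,\zeta')$ and $(\T\zeta',\T\zeta_0)$ have the same law, and $\zeta'\sim\Pi$.
\end{proof}

We also record two formulas for Dirichlet forms.
Write $f_k:=f(y_k)$, and for a set $J$ of indices put
\[
S(J):=\sum_{k\in J}p_k,\qquad F(J):=\frac1{S(J)}\sum_{k\in J}p_kf_k,\qquad V(J):=\sum_{k\in J}p_k\{f_k-F(J)\}^2,
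\]
with $0/0=0$.
We abbreviate $V:=V(0\col N)$, and we will use the identities
\begin{equation}\label{eq:V}
V(J)=\min_{a\in\mathbb R}\sum_{k\in J}p_k(f_k-a)^2=\frac1{S(J)}\sum_{i<j,\ i,j\in J}p_ip_j(f_i-f_j)^2.
\end{equation}
By Lemma~\ref{lem:root}(i), the next state $X'$ of the window rule satisfies
\[
\E\,\phi(Y_0,X')=\frac1{N+1}\int\sum_{i,j=0}^N\frac{p_ip_j}{S(0\col N)}\,\phi(y_i,y_j)\,d\lambda.
\]
This is symmetric, so $\Kwin$ is reversible, and \eqref{eq:V} gives
\begin{equation}\label{eq:Dwin}
\Dir(f,\Kwin)=\frac1{N+1}\int V\,d\lambda.
\end{equation}
For a balanced stopping rule with kernel $P$ and $n\le N$, let $e_k:=\frac12\E[w_k\{f(Y_k)-f(Y_0)\}^2]$.
There are $N+1-k$ pairs with $j-i=k$, so \eqref{eq:flow} gives
\begin{equation}\label{eq:Dstop}
\Dir(f,P)=\sum_{k=1}^ne_k,\qquad\int\sum_{i<j}w_{ij}(f_i-f_j)^2\,d\lambda=2\sum_{k=1}^n(N+1-k)\,e_k.
\end{equation}

\section{Proof of the bound for the window rule}\label{app:window}
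We first prove two deterministic inequalities.
The second uses Hardy's inequality \citep[Theorem~327]{hardy1952}, which states that $\int_0^\infty(t^{-1}\int_0^tu)^2\,dt\le4\int_0^\infty u^2$ for every measurable $u\ge0$.

\begin{lemma}\label{lem:hardy}
For nonnegative $p_{0:N}$ and real $f_{0:N}$, let
\[
m_i:=\max\big\{|f_i-F(J)|\;;\;J\subset0\col N,\ S(J)\ge S(0\col i)\big\}.
\]
Then
\[
\sum_{i=0}^Np_i\{f_i-F(i\col N)\}^2\le V\qquad\text{and}\qquad\sum_{i=0}^Np_im_i^2\le9V.
\]
\end{lemma}
\begin{proof}
Separating the term $k=i$ in $V(i\col N)$ and using the minimum in \eqref{eq:V} gives
\[
V(i\col N)\ge p_i\{f_i-F(i\col N)\}^2+V((i+1)\col N).
\]
The first inequality follows by summation.

For the second, subtract a constant from $f$ so that $V=\sum_kp_kf_k^2$.
Let $u$ be the nonincreasing step function on $(0,\infty)$ obtained by arranging the values $|f_k|$ in decreasing order on consecutive intervals of lengths $p_k$, followed by zero.
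Then $\int u^2=V$, and $h(t):=t^{-1}\int_0^tu$ is nonincreasing.
Suppose that $p_i>0$ and $S(J)\ge S(0\col i)$.
Since $\sum_{k\in J}p_k|f_k|\le\int_0^{S(J)}u$, we have $|F(J)|\le h(S(J))\le h(S(0\col i))$.
Thus $m_i\le|f_i|+h(S(0\col i))$.
Moreover,
\[
\sum_{i:\,p_i>0}p_i\,h(S(0\col i))^2\le\sum_i\int_{S(0:(i-1))}^{S(0:i)}h(t)^2\,dt\le4V
\]
by Hardy's inequality.
Minkowski's inequality gives $(\sum_ip_im_i^2)^{1/2}\le3\sqrt V$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainwin}]
Put $r:=N-n$.
We use the notation $S(J)$ and $F(J)$ also for the two-sided random sequence $(Y_k)$, with weights $\bar\pi(Y_k)$ and values $f(Y_k)$.

For $l\in0\col r$, let $\rho_l(x)$ be the smallest median of $S(0\col l)$ under $\P_x$.
Let $g_l(x)$ be the smallest median of $F(0\col l)$ under $\P_x$ conditioned on the event $S(0\col l)\ge\rho_l(x)$, which has probability at least $1/2$.
Both are measurable in $x$, being quantiles of probability kernels.
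For every $x$ and every real $a$,
\begin{gather}
\P_x\big[S(-l\col0)\le\rho_l(x)\big]\ge\tfrac12,\label{eq:past}\\
\P_x\big[S(0\col l)\ge\rho_l(x),\ |F(0\col l)-a|\ge|g_l(x)-a|\big]\ge\tfrac14.\label{eq:future}
\end{gather}
The first holds because the two sequences of proposals have the same law.
For the second, use the event $F(0\col l)\ge g_l(x)$ if $a\le g_l(x)$, and the event $F(0\col l)\le g_l(x)$ otherwise.

\medskip\noindent\emph{Step 1: orienting the moves of $P$.}
Let $X'=Y_\tau$ be the state selected by $P$, and let $\ell$ be uniform on $0\col r$ and independent of everything else.
By reversibility, the pairs $(Y_0,\ell)$ and $(X',r-\ell)$ are exchangeable.
Therefore
\[
\Dir(f,P)\le\E\big[\1[\rho_\ell(Y_0)\le\rho_{r-\ell}(X')]\,\{f(Y_0)-f(X')\}^2\big].
\]
Define
\[
G_l:=\max\big\{|f(Y_0)-g_{r-l}(Y_j)|\;;\;j\in0\col n,\ \rho_{r-l}(Y_j)\ge\rho_l(Y_0)\big\},
\]
where an empty maximum is zero.
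When the indicator above equals one, $|f(Y_0)-f(X')|\le G_\ell+|g_{r-\ell}(X')-f(X')|$.
Since $X'\sim\bar\pi$, Minkowski's inequality gives
\begin{equation}\label{eq:split}
\{(r+1)\,\Dir(f,P)\}^{1/2}\le\Big(\sum_{l=0}^r\E\,G_l^2\Big)^{1/2}+\Big(\sum_{l=0}^r\|f-g_l\|_{L^2(\bar\pi)}^2\Big)^{1/2}.
\end{equation}
The right side no longer involves $P$.

\medskip\noindent\emph{Step 2: the second sum.}
Taking $a=f(x)$ in \eqref{eq:future}, and then applying Lemma~\ref{lem:root}(i) at $i=N-l$, we find
\[
\|f-g_l\|_{L^2(\bar\pi)}^2\le4\,\E\{f(Y_0)-F(0\col l)\}^2=4\int p_{N-l}\{f_{N-l}-F((N-l)\col N)\}^2\,d\lambda.
\]
By the first inequality of Lemma~\ref{lem:hardy}, the sum over $l$ is at most $4\int V\,d\lambda$.

\medskip\noindent\emph{Step 3: the first sum.}
We use a first passage argument, as in the maximal inequalities of L\'evy and Ottaviani.
Let
\[
M_l:=\max\big\{|f(Y_0)-F(J)|\;;\;J\subset(-l)\col(N-l),\ S(J)\ge S(-l\col0)\big\}.
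\]
Fix $x$, $l$ and $t\ge0$, and work under $\P_x$.
Let $T$ be the first $j\ge0$ such that $\rho_{r-l}(Y_j)\ge\rho_l(x)$ and $|f(x)-g_{r-l}(Y_j)|>t$.
This is a stopping time for $(Y_j)_{j\ge0}$, and $\{G_l>t\}=\{T\le n\}$.
On this event put $J:=T\col(T+r-l)$, which is contained in $0\col(N-l)$.
By the Markov property at $T$ and \eqref{eq:future} with $a=f(x)$, the inequalities
\[
S(J)\ge\rho_{r-l}(Y_T)\ge\rho_l(x)\qquad\text{and}\qquad|F(J)-f(x)|>t
\]
hold together with conditional probability at least $1/4$.
The event in \eqref{eq:past} is independent of $(Y_j)_{j\ge0}$ under $\P_x$.
If it occurs as well, then $S(J)\ge S(-l\col0)$, and so $M_l>t$.
We have shown that
\[
\P_x[G_l>t]\le8\,\P_x[M_l>t].
\]
Integrate against $2t\,dt\,\bar\pi(x)\,dx$ and apply Lemma~\ref{lem:root}(i) at $i=l$.
This gives
\[
\E\,G_l^2\le8\,\E\,M_l^2=8\int p_l\,m_l^2\,d\lambda.
\]
By the second inequality of Lemma~\ref{lem:hardy}, the sum over $l$ is at most $72\int V\,d\lambda$.

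\medskip
Substituting the two bounds in \eqref{eq:split} and using \eqref{eq:Dwin}, we conclude that
\[
\Dir(f,P)\le\frac{(\sqrt{72}+2)^2}{r+1}\int V\,d\lambda\le110\,\frac{N+1}{N+1-n}\,\Dir(f,\Kwin).\qedhere
\]
\end{proof}

\section{Proof of the bounds for the harmonic rule}\label{app:harmonic}
For $0\le i<j\le N$, define
\[
h_{ij}=h_{ji}:=\frac{p_ip_j}{S(i\col j)}\,\1\big[S((i+1)\col(j-1))\le10N\min(p_i,p_j)\big].
\]
By \eqref{eq:harweights}, the harmonic rule has $w_{ij}=h_{ij}/\kappa_N$.
Without the indicator, the next lemma would follow at once from \eqref{eq:V}.
The indicator is needed for \eqref{eq:total}, and the lemma shows that it costs only a constant.

\begin{lemma}\label{lem:poincare}
For all nonnegative $p_{0:N}$ and real $f_{0:N}$,
\[
V\le\frac52\sum_{i<j}h_{ij}(f_i-f_j)^2.
\]
\end{lemma}
\begin{proof}
Indices of zero weight contribute to neither side, so we consider only indices with $p_i>0$, and we assume that there is one.
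Call $i$ \emph{light} if $S(0\col(i-1))>10Np_i$ or $S((i+1)\col N)>10Np_i$.
Call it \emph{heavy} otherwise, and let $H$ be the set of heavy indices.
An index of maximal weight is heavy.
Thus there are at most $N$ light indices, each of weight less than $S(0\col N)/(10N)$, and $S(H)\ge\frac9{10}S(0\col N)$.
Subtract a constant from $f$ so that $F(H)=0$.

If $i<j$ are both heavy, then $S((i+1)\col(j-1))$ is at most $10Np_i$ and at most $10Np_j$.
Hence $h_{ij}\ge p_ip_j/S(0\col N)\ge\frac9{10}p_ip_j/S(H)$, and \eqref{eq:V} gives
\begin{equation}\label{eq:heavy}
\sum_{i\in H}p_if_i^2=V(H)\le\frac{10}9\sum_{i<j,\ i,j\in H}h_{ij}(f_i-f_j)^2.
\end{equation}

Now let $i$ be light.
Suppose that $S((i+1)\col N)>10Np_i$; otherwise use the mirror image of the following construction.
Let $b$ be the smallest index with $S((i+1)\col b)>10Np_i$, and let
\[
J_i:=\{j\in(i+1)\col b\;;\;p_j>p_i\}.
\]
This set is nonempty, because otherwise $S((i+1)\col b)\le Np_i$.
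So at most $N$ indices of $i\col b$ lie outside $J_i$, and each has weight at most $p_i$.
It follows that
\begin{equation}\label{eq:Ji}
S(J_i)\ge S(i\col b)-Np_i\ge\tfrac9{10}S(i\col b)\ge9Np_i.
\end{equation}
For $j\in J_i$, the minimality of $b$ gives $S((i+1)\col(j-1))\le10Np_i=10N\min(p_i,p_j)$.
Hence $h_{ij}\ge p_ip_j/S(i\col b)\ge\frac9{10}p_ip_j/S(J_i)$.
By Jensen's inequality,
\begin{equation}\label{eq:light}
p_i\{f_i-F(J_i)\}^2\le\frac{10}9\sum_{j\in J_i}h_{ij}(f_i-f_j)^2.
\end{equation}

Put $\tilde f_i:=F(J_i)$ for light $i$ and $\tilde f_i:=0$ for heavy $i$, and write $\|f\|^2:=\sum_ip_if_i^2$.
A pair $\{i,j\}$ occurs in \eqref{eq:light} only through its endpoint of strictly smaller weight, and only if that endpoint is light.
So no pair is counted twice when we add \eqref{eq:heavy} and all instances of \eqref{eq:light}, and
\[
\|f-\tilde f\|^2\le\frac{10}9\sum_{i<j}h_{ij}(f_i-f_j)^2.
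\]
For light $i$, Jensen's inequality and \eqref{eq:Ji} give $p_i\tilde f_i^2\le p_i\|f\|^2/S(J_i)\le\|f\|^2/(9N)$.
Thus $\|\tilde f\|\le\|f\|/3$, which implies $\|f\|\le\frac32\|f-\tilde f\|$.
Since $V\le\|f\|^2$ and $\frac94\cdot\frac{10}9=\frac52$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general} and of \eqref{eq:mainhar}]
For a balanced stopping rule, \eqref{eq:twosided} gives, with $a=F(0\col N)$,
\[
\sum_{i<j}w_{ij}(f_i-f_j)^2\le2\sum_{i<j}w_{ij}\{(f_i-a)^2+(f_j-a)^2\}\le4V.
\]
Integrating and using \eqref{eq:Dwin} and \eqref{eq:Dstop}, we get $2(N+1-n)\,\Dir(f,P)\le4(N+1)\,\Dir(f,\Kwin)$.
This is the first inequality of Proposition~\ref{prop:general}.

Next, integrate Lemma~\ref{lem:poincare} and apply \eqref{eq:Dstop} to the harmonic rule.
The result is
\[
(N+1)\,\Dir(f,\Kwin)\le\tfrac52\,\kappa_N\cdot2N\,\Dir(f,\Khar),
\]
which implies the second inequality.
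Combining the second inequality with \eqref{eq:mainwin} gives \eqref{eq:mainhar}.
\end{proof}

\section{Proof of the bound for the threshold rule}\label{app:threshold}
The following maximal inequality is known up to the value of the constant.
It comes from the forward and backward martingale decomposition of \citet{lyons1988}, applied to Markov chains as in \citet{naor2006}.
We include the proof to fix the constant.

\begin{lemma}\label{lem:maximal}
If $(\xi_k)$ is a stationary reversible Markov chain and $f$ is bounded, then
\[
\E\max_{k\le n}\{f(\xi_k)-f(\xi_0)\}^2\le\frac{29}4\,n\,\E\{f(\xi_1)-f(\xi_0)\}^2.
\]
\end{lemma}
\begin{proof}
Let $R$ be the kernel of the chain and $h:=Rf-f$.
Put $a:=\|f(\xi_1)-Rf(\xi_0)\|_2$ and $b:=\|h(\xi_0)\|_2$.
By orthogonality, $a^2+b^2=\E\{f(\xi_1)-f(\xi_0)\}^2$.
With
\[
A_k:=\sum_{j=1}^k\{f(\xi_j)-Rf(\xi_{j-1})\},\qquad B_k:=\sum_{j=1}^k\{f(\xi_{j-1})-Rf(\xi_j)\},
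\]
we have $2\{f(\xi_k)-f(\xi_0)\}=A_k-B_k+h(\xi_0)-h(\xi_k)$.
The sequence $(A_k)$ is a martingale, and by reversibility so is $(B_n-B_{n-k})_{0\le k\le n}$.
Both have terminal $L^2$ norm $a\sqrt n$.
Doob's inequality gives $\|\max_k|A_k|\|_2\le2a\sqrt n$, and, writing $B_k=B_n-(B_n-B_k)$, also $\|\max_k|B_k|\|_2\le3a\sqrt n$.
Bounding a maximum of squares by their sum gives $\|\max_k|h(\xi_0)-h(\xi_k)|\|_2\le b+b\sqrt n\le2b\sqrt n$.
The left side of the lemma is thus at most $n(5a+2b)^2/4\le29n(a^2+b^2)/4$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainsp}]
By the reversibility of $P$, we may count only the moves that do not decrease $\pi$:
\begin{equation}\label{eq:uphill}
\Dir(f,P)\le\E\max\big\{\{f(Y_j)-f(Y_0)\}^2\;;\;j\in0\col n,\ \pi(Y_j)\ge\pi(Y_0)\big\}.
\end{equation}
Let $\Lambda$ be uniform on $(0,1)$ and independent of $(Y_k)$, and let $U:=\Lambda\bar\pi(Y_0)$.
Given $U=u$, the law of $Y_0$ is the normalized restriction of $dx$ to the set $B_u:=\{\bar\pi>u\}$, which has finite measure.
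Let $R_u$ be the kernel on $B_u$ that moves to the first of $N$ proposals lying in $B_u$, and stays in place if there is none.
Reversing the paths that have their endpoints in $B_u$ and their interior outside shows that $R_u$ is reversible for this law.
Given $U=u$, a step of $\Ksp$ is a step of $R_u$.

Construct an $R_u$-chain $(\xi_k)$ from $\xi_0=Y_0$ by reading off the successive visits of $(Y_j)_{j\ge0}$ to $B_u$.
If $N$ consecutive proposals miss $B_u$, record a step that stays in place and continue with fresh proposals.
By the strong Markov property, this is a stationary $R_u$-chain given $U=u$.
Because $n\le N$, every $Y_j\in B_u$ with $j\le n$ is among $\xi_0,\dots,\xi_n$.
This includes every $Y_j$ that enters the maximum in \eqref{eq:uphill}.
Applying Lemma~\ref{lem:maximal} conditionally on $U$, we obtain
\[
\Dir(f,P)\le\frac{29}4\,n\,\E\{f(\xi_1)-f(\xi_0)\}^2=\frac{29}2\,n\,\Dir(f,\Ksp).\qedhere
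\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lowerstop}}\label{app:lower}
For the uniform target on a subcube $B$, let $P$ move to $Y_\tau$, where $\tau$ is the largest $k\le n$ such that $Y_0,\dots,Y_k$ all lie in $B$.
The law of $\tau$ does not depend on $Y_0\in B$.
Given $\tau=k$, the move consists of $k$ steps of simple random walk on $B$.
Thus $P$ is a mixture of symmetric kernels, and $P\in\R_n$.
Sum the assumed inequality over the $d$ coordinate functions.
This shows that the mean Hamming distance moved by $P$ is at most $C$ times the mean Hamming distance moved by $K$.

We average this statement over a random subcube.
Fix $t\in(0,1)$.
Let $Y_0$ be uniform on $\{0,1\}^d$ and let $Y_{1:N}$ be the proposals.
Independently of these and of each other, declare the coordinates free with probability $t$ and frozen otherwise.
Let $B$ be the set of points that agree with $Y_0$ on the frozen coordinates.
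Given $B$, the point $Y_0$ is uniform on $B$ and the proposals follow $Q$, so the comparison applies conditionally on $B$.

Let $G$ be the event that the first $N$ flips are at distinct coordinates.
Its complement has probability at most $\epsilon:=N^2/d$.
On $G$, we have $Y_k\in B$ if and only if the first $k$ flipped coordinates are all free.
Given $Y_{0:N}$, this has probability $t^k$.
When it happens, $c_0=\dots=c_k=1$ and $Y_k$ is at distance $k$ from $Y_0$.
Hence the mean distance moved by $P$ is at least $(1-\epsilon)\sum_{k=1}^nt^k$.

Put $\alpha_k:=\E\,w_k(Y_{0:k};1,\dots,1)$.
These numbers do not depend on $t$, and $\sum_k\alpha_k\le1$ by \eqref{eq:capacity}.
Since $K$ preserves the target, it never leaves $B$.
So the event $G$ contributes at most $\sum_{k=1}^Nk\alpha_kt^k$ to the mean distance moved by $K$.
In all cases that distance is at most the number of free coordinates that are flipped in the first $N$ steps, whose conditional mean given $Y_{0:N}$ is at most $Nt$.
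So the complement of $G$ contributes at most $\epsilon Nt$.
We obtain
\[
(1-\epsilon)\sum_{k=1}^nt^k\le C\Big(\sum_{k=1}^Nk\alpha_kt^k+\epsilon Nt\Big),\qquad0<t<1.
\]
Dividing by $t$ and integrating over $(0,1)$ gives $(1-\epsilon)\sum_{k=1}^n1/k\le C(1+\epsilon N)$, which is the stated bound.
The last assertion follows because $\sum_{k=1}^n1/k>\log(n+1)$.
\qed

\begin{thebibliography}{99}
\bibitem[Andrieu et~al.(2020)]{andrieu2020}
Andrieu, C., Lee, A. and Livingstone, S. (2020) A general perspective on the Metropolis-Hastings kernel. arXiv:2012.14881.

\bibitem[Andrieu and Livingstone(2021)]{andrieu2021}
Andrieu, C. and Livingstone, S. (2021) Peskun-Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \textit{The Annals of Statistics}, \textbf{49}, 1958--1981.

\bibitem[Barker(1965)]{barker1965}
Barker, A.~A. (1965) Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \textit{Australian Journal of Physics}, \textbf{18}, 119--133.

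\bibitem[Betancourt(2017)]{betancourt2017}
Betancourt, M. (2017) A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434.

\bibitem[Calderhead(2014)]{calderhead2014}
Calderhead, B. (2014) A general construction for parallelizing Metropolis-Hastings algorithms. \textit{Proceedings of the National Academy of Sciences}, \textbf{111}, 17408--17413.

\bibitem[Campos and Sanz-Serna(2015)]{campos2015}
Campos, C.~M. and Sanz-Serna, J.~M. (2015) Extra chance generalized hybrid Monte Carlo. \textit{Journal of Computational Physics}, \textbf{281}, 365--374.

\bibitem[Glatt-Holtz et~al.(2026)]{glattholtz2026}
Glatt-Holtz, N.~E., Holbrook, A.~J., Krometis, J.~A. and Mondaini, C.~F. (2026) Mad props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899.

\bibitem[Gruffaz et~al.(2026)]{gruffaz2026}
Gruffaz, S., Kim, K., Guehtar, F., Duval-Decaix, H. and Trautmann, P. (2026) A theoretical comparison of No-U-Turn sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640.

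\bibitem[Hardy et~al.(1952)]{hardy1952}
Hardy, G.~H., Littlewood, J.~E. and P\'olya, G. (1952) \textit{Inequalities}, 2nd edn. Cambridge University Press.

\bibitem[Hastings(1970)]{hastings1970}
Hastings, W.~K. (1970) Monte Carlo sampling methods using Markov chains and their applications. \textit{Biometrika}, \textbf{57}, 97--109.

\bibitem[Liu et~al.(2000)]{liu2000}
Liu, J.~S., Liang, F. and Wong, W.~H. (2000) The multiple-try method and local optimization in Metropolis sampling. \textit{Journal of the American Statistical Association}, \textbf{95}, 121--134.

\bibitem[Lyons and Zheng(1988)]{lyons1988}
Lyons, T.~J. and Zheng, W. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque}, \textbf{157--158}, 249--271.

\bibitem[Metropolis et~al.(1953)]{metropolis1953}
Metropolis, N., Rosenbluth, A.~W., Rosenbluth, M.~N., Teller, A.~H. and Teller, E. (1953) Equation of state calculations by fast computing machines. \textit{Journal of Chemical Physics}, \textbf{21}, 1087--1092.

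\bibitem[Mira(2001)]{mira2001}
Mira, A. (2001) On Metropolis-Hastings algorithms with delayed rejection. \textit{Metron}, \textbf{59}, 231--241.

\bibitem[Naor et~al.(2006)]{naor2006}
Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006) Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \textit{Duke Mathematical Journal}, \textbf{134}, 165--197.

\bibitem[Neal(1994)]{neal1994}
Neal, R.~M. (1994) An improved acceptance procedure for the hybrid Monte Carlo algorithm. \textit{Journal of Computational Physics}, \textbf{111}, 194--203.

\bibitem[Park and Atchad\'e(2019)]{park2019}
Park, J. and Atchad\'e, Y. (2019) Markov chain Monte Carlo algorithms with sequential proposals. arXiv:1907.06544.

\bibitem[Peskun(1973)]{peskun1973}
Peskun, P.~H. (1973) Optimum Monte-Carlo sampling using Markov chains. \textit{Biometrika}, \textbf{60}, 607--612.

\bibitem[Pozza and Zanella(2024)]{pozza2024}
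Pozza, F. and Zanella, G. (2024) On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

\bibitem[Qin and Liu(2001)]{qin2001}
Qin, Z.~S. and Liu, J.~S. (2001) Multipoint Metropolis method with application to hybrid Monte Carlo. \textit{Journal of Computational Physics}, \textbf{172}, 827--840.

\bibitem[Sohl-Dickstein et~al.(2014)]{sohl2014}
Sohl-Dickstein, J., Mudigonda, M. and DeWeese, M.~R. (2014) Hamiltonian Monte Carlo without detailed balance. arXiv:1409.5191.

\bibitem[Tierney(1998)]{tierney1998}
Tierney, L. (1998) A note on Metropolis-Hastings kernels for general state spaces. \textit{The Annals of Applied Probability}, \textbf{8}, 1--9.

\bibitem[Tierney and Mira(1999)]{tierney1999}
Tierney, L. and Mira, A. (1999) Some adaptive Monte Carlo methods for Bayesian inference. \textit{Statistics in Medicine}, \textbf{18}, 2507--2515.

\bibitem[Tjelmeland(2004)]{tjelmeland2004}
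Tjelmeland, H. (2004) Using all Metropolis-Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology.
\end{thebibliography}
\end{document}
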